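# BIAS OF NORMAL MIXTURE ESTIMATES FROM A REDUCED FEATURE VECTOR WHICH NEARLY PRESERVES THE PROBABILITY OF CORRECT CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let the random $n$-vector $X$ be drawn from a mixture $f=\sum_{i=1}^m\alpha_if_i$ of $m\ge2$ nonsingular normal densities $f_i=N(\mu_i,\Sigma_i)$, with all $\alpha_i>0$. Let $Y=BX$, where $B$ is $k\times n$ of rank $k$. Write $p_i$ for the density of $Y$ in class $i$, and $p=\sum\alpha_ip_i$. The posterior probabilities before and after the reduction are

$$\eta_i(x)=\frac{\alpha_if_i(x)}{f(x)},\qquad w_i(y)=\frac{\alpha_ip_i(y)}{p(y)}.$$

Taking the $\alpha_i$ and $p_i$ as known, Guseman, Peters and Swasdee [5] estimate $\mu_i$ and $S_i=E\{XX^T|i\}$ by sample averages of $X$ and $XX^T$ with weights $p_i(Y)/p(Y)$. The expectations $\bar\mu_i,\bar S_i$ of these estimates satisfy

$$\alpha_i(\mu_i-\bar\mu_i)=E\{(\eta_i-w_i)X\},\qquad \alpha_i(S_i-\bar S_i)=E\{(\eta_i-w_i)XX^T\}.\tag{1}$$

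Let $\Gamma$ be the covariance matrix of $X$, and put

$$e_i=E\{(\eta_i-w_i)^2\},\qquad b_i^2=\alpha_i^2(\mu_i-\bar\mu_i)^T\Gamma^{-1}(\mu_i-\bar\mu_i).$$

Since $w_i=E\{\eta_i|Y\}$, we have

$$b_i^2\le e_i,\qquad \sum_ie_i=H-H_B,\tag{2}$$

where $H=\sum E\{\eta_i^2\}$ and $H_B=\sum E\{w_i^2\}$ are Devijver's measures of separation [4]. The inequality follows from (1) by the Schwarz inequality for $\eta_i-w_i$ and $u^T(X-EX)$, with $u^T\Gamma u=1$.

The Bayes probabilities of correct classification are $PCC=E\{\max_i\eta_i\}$ and $PCC_B=E\{\max_iw_i\}$. The theorem of [5] asserts that $PCC=PCC_B$ forces $H=H_B$, so that the biases vanish. Its proof tacitly requires every class to be chosen somewhere by the reduced Bayes rule, and Section 3 shows that this requirement cannot simply be dropped.

Exact preservation has been studied further. Peters, Redner and Decell [7] characterize linear sufficient statistics and relate them to Bayes sufficiency. Decell, Odell and Coberly [3] and Boonstra, Kim and Young [2] construct matrices which preserve the Bayes rule. For general distributions, a feature can preserve $PCC$ and still change the posterior; see Sevetlidis [9]. Approximate results such as those of Györfi, Linder and Walk [6] bound the increase in risk by the loss of information.

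We need a bound in the opposite direction, from $PCC-PCC_B$ to $H-H_B$, and know of no earlier one for general normal mixtures. We obtain one which is uniform in the dimensions, means and covariances. Apart from a term for classes which are almost never chosen, the worst case is of order $1/\log(1/\delta)$ when $PCC-PCC_B\le\delta$.

To measure how often class $i$ is correctly chosen, let

$$\pi_i=\int_{\{w_i=\max_jw_j\}}\alpha_ip_i(y)\,dy .$$

Define

$$a_m=\max_{0<\theta<1}\ \theta(1-\theta)\log\frac{(m-1)\theta}{1-\theta},\qquad A_m=\sup\sum_{i=1}^mw_i^2\Big|D_i-\sum_jw_jD_j\Big|^2 .\tag{3}$$

The supremum is over positive probability vectors $w$ with largest entry $w_1$, and over Euclidean vectors $D_j$ with $|D_j|\le\log(w_1/w_j)$. Lemma 2 below shows that

$$\frac{m}{m-1}a_m^2\le A_m\le ma_m^2,\qquad A_m\sim a_m^2\sim\frac{(\log m)^2}{16}\quad(m\to\infty).\tag{4}$$

In particular $A_2=2a_2^2$, where $a_2=0.2238\ldots$. Throughout, $\Lambda=\log(1/\delta)$ and $c_m=18^{-m}$. Proofs of the two theorems are in Appendices A and B.

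**Theorem 1:** Suppose $PCC-PCC_B\le\delta$, where $0<\delta\le e^{-2}$. Let $\beta$ be the sum of the $\alpha_j$ over those classes, if any, for which $\pi_j<\delta^{c_m}$. Then for each $i$

$$b_i^2\le e_i\le\frac{a_m^2}{2\Lambda}+C_m\frac{(\log\Lambda)^4}{\Lambda^2}+2\beta,\tag{5a}$$

and

$$H-H_B\le\frac{A_m}{2\Lambda}+C_m\frac{(\log\Lambda)^4}{\Lambda^2}+2\beta .\tag{5b}$$

The constant $C_m$ depends only on $m$.

**Theorem 2:** Let $m\ge2$ and $\xi>0$. There are normal mixtures in the plane, one for each small $\delta$, such that for $B=(1,0)$ we have $PCC-PCC_B\le\delta$, all $\pi_i$ stay bounded away from zero, and

$$\liminf_{\delta\to0}2\Lambda b_1^2\ge a_m^2-\xi,\qquad \liminf_{\delta\to0}2\Lambda(H-H_B)\ge\frac m{m-1}a_m^2-\xi .\tag{6}$$

For $m=2$ one can also require $\alpha_1=\alpha_2$, if (6) is replaced by $\liminf\Lambda(H-H_B)>0$.

## 2. APPLICATIONS

Fix $m$, and consider all problems, in all dimensions, with $PCC-PCC_B\le\delta$ and $\min_i\pi_i\ge\delta^{c_m}$. The two theorems determine the worst bias over these problems:

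$$\sup\max_ib_i^2\ \sim\ \sup\max_ie_i\ \sim\ \frac{a_m^2}{2\log(1/\delta)}\qquad(\delta\to0).$$

The worst value of $H-H_B$ also has exact order $1/\log(1/\delta)$. Its coefficient is $a_2^2=0.0501\ldots$ for two classes. For $m\ge3$ we only place the coefficient between $ma_m^2/(2m-2)$ and $A_m/2$, whose ratio tends to one as $m\to\infty$. We have not optimized $c_m$ or $C_m$, so these results describe small $\delta$ and are not numerical guarantees for moderate $\delta$.

Second moments are covered as well. By (1), the overall bias of [5] satisfies

$$\sum_i\alpha_i^2\big(\|\mu_i-\bar\mu_i\|^2+\|S_i-\bar S_i\|^2\big)\le E\{\|X\|^2+\|XX^T\|^2\}\,(H-H_B),$$

and (5b) bounds the last factor. If $PCC=PCC_B$ and all $\pi_i>0$, letting $\delta\to0$ recovers the conclusion of [5].

For two equally likely classes, the term $2\beta$ can always be omitted from (5). Indeed,

$$\pi_1\ge\tfrac12\int(p_1-p_2)_+=PCC_B-\tfrac12,$$

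and likewise for $\pi_2$. If $\beta>0$, it follows that $H-H_B\le PCC-\frac12\le2\delta^{c_2}$, which is absorbed by enlarging $C_2$.

## 3. EXAMPLES

The first example shows that $\beta$ cannot be omitted in general. Let $B=(1,0)$, $\alpha_1=3/4$, $\alpha_2=1/4$, $f_1=N(0,I)$ and $f_2=N(0,\operatorname{diag}(1,1/4))$. Since $f_2\le2f_1$, both Bayes rules always choose class 1, and $PCC=PCC_B=3/4$. However, $p_1=p_2$, so the lower right entry of $\bar S_2$ is $13/16$, while that of $S_2$ is $1/4$. Thus $H>H_B$.

The second example shows that the threshold defining $\beta$ cannot be an arbitrarily high power of $\delta$. Move the mean of $f_2$ to $(s,0)$ and let $s\downarrow0$. The full rule can choose class 2 only when $sy>\log(3/2)$, so we may take $\delta$ to be the probability of this event in class 2. The reduced rule chooses class 2 when $sy>\log3+s^2/2$. Therefore

$$\frac{\log\pi_2}{\log\delta}\to\Big(\frac{\log3}{\log(3/2)}\Big)^2<8 .$$

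For small $s$, both $\pi_i$ exceed $\delta^8$, yet $H-H_B$ tends to the positive value of the first example.

The examples for Theorem 2 have, with $x=(y,z)$,

$$\alpha_jf_j(y,z)=Z_\varepsilon^{-1}\varphi(y)\varphi(z)\exp\{(1+\varepsilon z)\,l_j(y)\}.\tag{7}$$

Here $\varphi$ is the standard normal density, the $l_j$ are affine, and $Z_\varepsilon$ makes the total mass one. The discarded variable $z$ moves the posterior by an amount of order $\varepsilon$. It affects the decision only when $z\le-1/\varepsilon$.

## APPENDIX A

## PROOF OF THEOREM 1

Put $g_j=\alpha_jp_j$ and $g_*=\max_jg_j$. The first lemma says that if one class has appreciable mass on both sides of a decision boundary, then there is appreciable mass near a tie across that boundary. Very narrow classes may cover part of the boundary, and the proof removes them by finding a gap in scale.

**Lemma 1:** Let $0<\rho\le1/(500m)$, let $\mathcal G$ be a nonempty proper subset of the classes, and let

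$$F=\log\max_{j\in\mathcal G}g_j-\log\max_{j\notin\mathcal G}g_j .$$

If $\int_{F\ge0}g_i\ge\rho$ and $\int_{F\le0}g_i\ge\rho$ for some $i\in\mathcal G$, then $\int_{|F|\le\rho}g_*\ge\rho^{17^m}$.

**Proof:** Choose affine coordinates in which $p_i$ is the density of the standard normal measure $\gamma$. Note that $\alpha_i\ge\rho$. Put $\omega_j=\int\min(g_i,g_j)$. One of the $m$ disjoint intervals

$$[\rho^{17^{s+1}},\rho^{17^s}),\qquad s=0,\dots,m-1,$$

contains none of the $m-1$ numbers $\omega_j$, $j\ne i$. Write it as $[\tau^{17},\tau)$, so that $\tau\le\rho$. Call $j$ *near* if $\omega_j\ge\tau$, and *far* otherwise. Class $i$ is near. The set $W$ on which $g_j\ge g_i$ for some far $j$ satisfies

$$\gamma(W)\le m\tau^{17}/\alpha_i\le m\tau^{16}\le\rho/2 .$$

Some near class lies outside $\mathcal G$, since otherwise $F>0$ off $W$, contrary to $\gamma(F\le0)\ge\rho$. Define $F'$ like $F$, using only near classes. Off $W$, $F$ is the minimum of $F'$ and a positive, possibly infinite, quantity. Hence off $W$ the two functions have the same sign, and $|F'|\le\rho$ implies $|F|\le\rho$. In particular,

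$$\gamma(F'\ge0)\ge\rho/2,\qquad\gamma(F'\le0)\ge\rho/2 .$$

We next bound the gradient of $F'$. Fix a near $j$, and rotate coordinates so that $p_j=N(\nu,\operatorname{diag}(\sigma_r^2))$. Then

$$\tau\le\int\sqrt{p_ip_j}=\prod_r\Big(\frac{2\sigma_r}{1+\sigma_r^2}\Big)^{1/2}\exp\Big\{-\frac{\nu_r^2}{4(1+\sigma_r^2)}\Big\}.$$

With $x_r=(1-\sigma_r)^2/(2\sigma_r)$, this gives $\prod(1+x_r)\le\tau^{-2}$, and

$$\sum x_r\le\tau^{-2},\qquad\sigma_r^{-1}\le2\tau^{-2},\qquad\sum\frac{\nu_r^2}{1+\sigma_r^2}\le4\log\frac1\tau .$$

Consequently

$$\int\Big|\nabla\log\frac{g_j}{g_i}\Big|^2d\gamma=\sum_r\Big(\frac{2x_r(1+\sigma_r)^2}{\sigma_r^3}+\frac{\nu_r^2}{\sigma_r^4}\Big)\le36\tau^{-8}+80\tau^{-8}\log\frac1\tau\le116\tau^{-9}.$$

Almost everywhere, $\nabla F'$ is a difference of two such gradients. Thus $\int|\nabla F'|^2d\gamma\le232m\tau^{-9}\le\tau^{-10}$.

Let $A=\{|F'|\le\rho\}$. We claim that $\gamma(A)\ge\tau^{15}$, and may suppose $\gamma(A)<\rho/4$. The truncation $\psi$ of $F'$ to $[-\rho,\rho]$ then takes each of the values $\pm\rho$ with probability at least $\rho/4$. Pisier's inequality [8] states that, in every dimension, a bounded locally Lipschitz function satisfies

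$$\int\Big|\psi-\int\psi\,d\gamma\Big|\,d\gamma\le\sqrt{\pi/2}\int|\nabla\psi|\,d\gamma .$$

With the Schwarz inequality, this yields $\rho^2/2\le2\gamma(A)^{1/2}\tau^{-5}$. Hence $\gamma(A)\ge\tau^{14}/16\ge\tau^{15}$, as claimed. Finally,

$$\int_{|F|\le\rho}g_*\ge\alpha_i\gamma(A\setminus W)\ge\tau(\tau^{15}-m\tau^{16})\ge\tau^{17}\ge\rho^{17^m}.\qquad\text{QED.}$$

**Lemma 2:** For $w$ and $D_j$ as in (3), and $\bar D=\sum w_jD_j$, we have $w_i|D_i-\bar D|\le a_m$ for each $i$. Moreover, (4) holds.

**Proof:** Put $\theta=w_1$, $G_j=\log(\theta/w_j)$ and $T=\sum w_jG_j$. Then $D_1=0$ and $|\bar D|\le T$. By concavity of $s\log(\theta/s)$,

$$T\le(1-\theta)\log\frac{(m-1)\theta}{1-\theta}.$$

So $\theta T\le a_m$, which settles the case $i=1$.

For $i\ne1$, put $s=w_i\le1/2$ and $x=s/\theta$. Then $s/(1-s)\le x\le1$, and

$$w_i|D_i-\bar D|\le s\{(1-s)G_i+T-sG_i\}\le s(1-2s)\log(1/x)+xa_m .$$

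If $x=1$ we are done. Otherwise $s<1/2$, and since $\log(1/x)/(1-x)$ decreases in $x$,

$$s(1-2s)\log\frac1x\le(1-x)\,s(1-s)\log\frac{1-s}s\le(1-x)a_2\le(1-x)a_m .$$

This proves the first assertion, and with it $A_m\le ma_m^2$.

For the lower bound on $A_m$, take the maximizing $\theta$ in (3), $w_2=\dots=w_m$, and scalars $D_j=G_j$. The numbers $w_i|D_i-\bar D|$ are then $a_m$ for $i=1$ and $a_m/(m-1)$ for $i\ne1$.

Taking $\theta=1/2$ gives $a_m\ge\frac14\log(m-1)$. For the matching upper bound, let $m\ge3$ and $L=\log m$, and let $h$ be the sum of the $w_j$ exceeding $L^{-2}$. Then $(\sum w_j^2)^{1/2}\le h+1/L$, and

$$T\le\sum w_j\log(1/w_j)\le\min\{L,\ 2\log L+(1-h)L+1\}.$$

Also $\sum w_j^2G_j^2\le1$, because $s\log^2s\le1$ on $(0,1]$. By the triangle inequality,

$$\Big(\sum w_i^2|D_i-\bar D|^2\Big)^{1/2}\le1+T(h+1/L)\le L/4+2\log L+3 .$$

This completes (4). QED.

**Proof of Theorem 1:** We may assume $k<n$. Since $e_i\le H-H_B\le1$, we may also assume, by enlarging $C_m$, that $\delta$ is smaller than any fixed positive number depending on $m$. All implied constants depend only on $m$. Put $\rho=\delta^{c_m}$, which is exponentially small in $\Lambda$.

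As in [5], complete $y=Bx$ to linear coordinates $(y,z)$ and write $\alpha_jf_j=g_j(y)q_j(z|y)$. Here $q_j=N(M_j(y),V_j)$, with $M_j$ affine and $V_j$ independent of $y$. Let

$$\ell(y)=\int\max_jg_jq_j\,dz-g_*(y).$$

Then $\ell\ge0$ and $\int\ell\,dy=PCC-PCC_B\le\delta$. Whenever $g_r(y)=g_*(y)$, we have

$$\ell(y)\ge\int(g_jq_j-g_rq_r)_+\,dz\qquad\text{for every }j.\tag{8}$$

*Step 1. Conditional covariances.* Let $u_{jr}=\|N(0,V_j)-N(0,V_r)\|_1$. If $z,z'$ are independent with density $q_j$, then $(z-z')/\sqrt2$ has density $N(0,V_j)$. Hence $u_{jr}\le2\|q_j-q_r\|_1$ for every $y$.

Join $j$ and $r$ when $u_{jr}\le8\rho$, and call the connected components *groups*. Within a group, $u_{jr}\le8m\rho$. Let $J=J(y)$ be the first index with $g_J=g_*$. We claim that if $\pi_i\ge\rho$ and $\mathcal G$ is the group of $i$, then

$$\int_{J\notin\mathcal G}g_i\,dy<\rho .\tag{9}$$

If not, Lemma 1 applies to $\mathcal G$ and $i$. At each $y$ with $|F|\le\rho$, there are $j,r$ in different groups with $g_r=g_*$ and $g_j\ge(1-\rho)g_*$. By (8),

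$$\ell\ge g_*\big(\tfrac12\|q_j-q_r\|_1-\rho\big)\ge g_*\big(\tfrac14u_{jr}-\rho\big)\ge\rho g_* .$$

Thus $\delta\ge\rho^{17^m+1}>\rho^{18^m}=\delta$, a contradiction.

Call $j$ *regular* at $y$ if it belongs to the group of $J(y)$, $w_j(y)\ge\Lambda^{-2}$, and $\ell(y)\le\delta\Lambda^2p(y)$. By (9), the definition of $\beta$, and Markov's inequality,

$$\int\sum_{j\text{ not regular}}g_j\,dy\le\beta+m\rho+(m+1)\Lambda^{-2}.\tag{10}$$

*Step 2. Conditional means.* Fix $y$ and a regular $j$. Put

$$G_j=\log(w_J/w_j)\le2\log\Lambda,\qquad D_j=V_J^{-1/2}(M_j-M_J).$$

By (8) and regularity,

$$\int(q_j-e^{G_j}q_J)_+\,dz\le\delta\Lambda^4 .\tag{11}$$

We show that

$$|D_j|\le\frac{G_j}{\sqrt{2\Lambda}}+O\Big(\frac{(\log\Lambda)^2}{\Lambda^{3/2}}\Big).\tag{12}$$

For equal covariances, (11) is the inequality used to calibrate Gaussian noise in differential privacy, which Balle and Wang [1] analyze exactly. We use the tail calculation familiar from that setting, allowing for slightly unequal covariances.

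Suppose $d=|D_j|>0$, and let $U=d^{-1}D_j^TV_J^{-1/2}(z-M_J)$. Its law is $N(0,1)$ under $q_J$ and $N(d,\sigma^2)$ under $q_j$, where

$$\|N(0,\sigma^2)-N(0,1)\|_1\le u_{jJ}\le8m\rho .$$

Comparing the masses of $[-1,1]$ gives $\sigma=1+O(\rho)$.

Let $t=(2\Lambda-12\log\Lambda)^{1/2}$, and consider the event that $U=d+\sigma s$ with $t\le s\le t+1/t$. Its probability under $q_j$ is at least $\varphi(t+1/t)/t\ge c\delta\Lambda^{11/2}$, with $c>0$ absolute. On this event, the log ratio of the two densities of $U$ is

$$-\log\sigma+\tfrac12d^2+d\sigma s+\tfrac12(\sigma^2-1)s^2\ge d\sigma t-1/\Lambda .$$

If $d\sigma t\ge G_j+2/\Lambda$, the left side of (11) is therefore at least

$$(1-e^{-1/\Lambda})\,c\delta\Lambda^{11/2}>\delta\Lambda^4,$$

a contradiction. Hence $d<(G_j+2/\Lambda)/(\sigma t)$, which gives (12).

*Step 3. The posterior.* Set $D_j=0$ when $j$ is not regular. For every $j$, let

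$$\tilde q_j=N(M_J+V_J^{1/2}D_j,\ V_J).$$

Then $\|q_j-\tilde q_j\|_1$ is at most $8m\rho$ for regular $j$, and at most 2 otherwise.

For positive vectors $v$, put $\Phi_i(v)=v_i^2/\sum_jv_j$. We have

$$e_i=\int p(y)\Big[\int\Phi_i(w_1q_1,\dots,w_mq_m)\,dz-w_i^2\Big]dy .\tag{13}$$

All first partial derivatives of $\Phi_i$, and of $\sum_i\Phi_i$, lie in $[-1,1]$. By (10), replacing every $q_j$ by $\tilde q_j$ in (13) therefore changes each $e_i$, and also $\sum e_i$, by at most

$$\int\sum_jg_j\|q_j-\tilde q_j\|_1\,dy\le2\beta+O(\Lambda^{-2}).\tag{14}$$

It remains to bound the bracket in (13) after this replacement. Fix $y$, and let $\Delta_j=D_j-\sum_rw_rD_r$. By (12), $\kappa=\max_j|\Delta_j|=O(\Lambda^{-1/2}\log\Lambda)$. After an affine change of $z$, the density of $\tilde q_j$ relative to the standard normal measure $\gamma$ is

$$R_j=\exp(\Delta_j^Tz-|\Delta_j|^2/2).$$

Since $\sum w_j\Delta_j=0$, Jensen's inequality gives $R=\sum w_jR_j\ge e^{-\kappa^2/2}$.

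Write $R_i-R=\sum\lambda_jR_j$, where $\lambda_i=1-w_i$ and $\lambda_j=-w_j$ for $j\ne i$. Then $\sum\lambda_j=0$, $\sum|\lambda_j|\le2$ and $\sum\lambda_j\Delta_j=\Delta_i$. The bracket equals

$$w_i^2\int\frac{(R_i-R)^2}{R}\,d\gamma\le w_i^2e^{\kappa^2/2}\sum_{j,r}\lambda_j\lambda_re^{\Delta_j^T\Delta_r}=w_i^2|\Delta_i|^2+O(\kappa^4).$$

By (12), each $D_j$ is within $O(\Lambda^{-3/2}\log^2\Lambda)$ of a vector of length at most $(2\Lambda)^{-1/2}\log(w_J/w_j)$. Lemma 2 and definition (3) now give

$$w_i^2|\Delta_i|^2\le\frac{a_m^2}{2\Lambda}+O\Big(\frac{\log^2\Lambda}{\Lambda^2}\Big),\qquad\sum_iw_i^2|\Delta_i|^2\le\frac{A_m}{2\Lambda}+O\Big(\frac{\log^2\Lambda}{\Lambda^2}\Big).$$

These bounds are uniform in $y$. Integrating, adding (14), and using (2) proves (5a) and (5b). QED.

**Remark:** The logarithmic rate requires the regressions of $X$ on $Y$ to have different slopes. If $\Sigma_iB^T(B\Sigma_iB^T)^{-1}$ is the same for all $i$, then $\|q_j-q_r\|_1$ does not depend on $y$ and may serve as $u_{jr}$ in Step 1. Replacing every $q_j$ by $q_J$ makes the bracket in (13) zero. By (9), we then obtain $H-H_B\le10m\delta^{c_m}+2\beta$ whenever $\delta^{c_m}\le1/(500m)$.

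## APPENDIX B

## PROOF OF THEOREM 2

Fix affine functions $l_j(y)=s_jy+t_j$, each of which is strictly the largest at some point. For small $\varepsilon>0$, (7) defines a mixture of nonsingular normal densities. In class $j$, the variable $z$ has mean and variance

$$\frac{\varepsilon(s_j^2+t_j)}{1-\varepsilon^2s_j^2}\qquad\text{and}\qquad\frac1{1-\varepsilon^2s_j^2}.$$

The rule which maximizes $l_j(y)$ uses only $y$, and is a Bayes decision whenever $z>-1/\varepsilon$. The normal tail bound thus gives

$$PCC-PCC_B\le P\{z\le-1/\varepsilon\}\le Ke^{-1/(2\varepsilon^2)},$$

with $K$ independent of $\varepsilon$. Take the last expression as $\delta$. It assumes all small positive values, and $2\Lambda\varepsilon^2\to1$.

Integration over $z$ gives

$$g_j(y)=Z_\varepsilon^{-1}\varphi(y)\exp\{l_j(y)+\varepsilon^2l_j(y)^2/2\}.$$

For small $\varepsilon$, each $g_j$ is therefore the largest on a fixed interval, and $\pi_j$ is bounded away from zero.

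Define

$$v_i=\frac{e^{l_i}}{\sum_je^{l_j}},\qquad T_i=v_i\Big(l_i-\sum_jv_jl_j\Big),\qquad p_0=Z_0^{-1}\varphi\sum_je^{l_j}.$$

As $\varepsilon\to0$, the quotient $(\eta_i-w_i)/\varepsilon$ tends pointwise to $zT_i(y)$. It is bounded by a constant times $(1+y^2)(1+|z|)$, because $v_i$ is a Lipschitz function of $(l_1,\dots,l_m)$. The mixture density tends to $p_0(y)\varphi(z)$ and is bounded by a constant times $e^{-(y^2+z^2)/4}$.

By (1), $b_1^2\ge(E\{(\eta_1-w_1)z\})^2/\operatorname{var}z$, and $\operatorname{var}z\to1$. Dominated convergence yields

$$\liminf2\Lambda b_1^2\ge\Big(\int T_1p_0\,dy\Big)^2,\qquad\lim2\Lambda(H-H_B)=\int\sum_iT_i^2\,p_0\,dy .\tag{15}$$

Now let $\theta$ attain the maximum in (3), and put $G=\log\{(m-1)\theta/(1-\theta)\}>0$. For $N\ge1$, choose

$$l_1=0,\qquad l_j(y)=G\Big(\frac yN-1\Big)+\frac1N\Big(\frac{2jy}N-j^2\Big),\qquad j=2,\dots,m .$$

Then $l_1$ is strictly the largest at $y=0$, and $l_j$ is strictly the largest at $y=jN$ for $j\ge2$. As $N\to\infty$, we have $l_j\to-G$ for $j\ge2$, and hence

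$$p_0\to\varphi,\qquad T_1\to a_m,\qquad T_j\to-\frac{a_m}{m-1}\quad(j\ge2).$$

The $|l_j|$ are bounded by a fixed multiple of $1+|y|$, so dominated convergence applies again. The right sides of (15) tend to $a_m^2$ and $ma_m^2/(m-1)$. A sufficiently large fixed $N$ gives (6).

Finally, for $m=2$ take $l_1(y)=y$ and $l_2(y)=-y$. Reflection in $y$ interchanges the classes, so $\alpha_1=\alpha_2$. Here $T_1=2yv_1v_2$, and the second limit in (15) is positive. QED.

## REFERENCES

1. B. Balle and Y.-X. Wang, Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising, Proceedings of the 35th International Conference on Machine Learning, 2018, arXiv:1805.06530.

2. D. T. Boonstra, R. Kim, and D. M. Young, Precision matrix regularization in sufficient dimension reduction for improved quadratic discriminant classification, arXiv:2506.19192, 2025.

3. H. P. Decell, Jr., P. L. Odell, and W. A. Coberly, Linear dimension reduction and Bayes classification, Pattern Recognition, Vol. 13, 1981.

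4. P. A. Devijver, On a new class of bounds on Bayes risk in multihypothesis pattern recognition, IEEE Trans. on Computers, Vol. C-23, no. 1, 1974.

5. L. F. Guseman, Jr., B. C. Peters, Jr., and M. Swasdee, Estimating normal mixture parameters from the distribution of a reduced feature vector, Texas A&M University, NASA-CR-151209, November, 1976.

6. L. Györfi, T. Linder, and H. Walk, Lossless transformations and excess risk bounds in statistical inference, Entropy, Vol. 25, 2023.

7. B. C. Peters, Jr., R. Redner, and H. P. Decell, Jr., Characterizations of linear sufficient statistics, Sankhyā, Ser. A, Vol. 40, 1978.

8. G. Pisier, Probabilistic methods in the geometry of Banach spaces, in Probability and Analysis, Lecture Notes in Mathematics, Vol. 1206, Springer, 1986.

9. V. Sevetlidis, Bayes-sufficient representations in supervised learning, arXiv:2606.04045, 2026.
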